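# CRITICAL SLOPES FOR UNIFORM ERROR BOUNDS IN LOGSPLINE MODELS WITH EQUALLY SPACED KNOTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Stone (1989) showed that maximizing the expected log-likelihood over a logspline model approximates a log-density, in the $L_\infty$ norm, about as well as any spline does. His constant is free of the number of knots, but it depends on a positive lower bound for the density, so it gives no uniform control over long tails. His proof passes through the densities $f_a\propto f^a$, $0\le a<1$, which are flatter than $f$. Here we ask how far one can go in the other direction: how steep may a density be before the bound fails? For equally spaced knots we find that no lower bound on the density is needed, but that there is a critical value for the product of the knot spacing and the slope of the log-density. For cubic splines it is $1.301\ldots$.

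Let $\mathcal I$ be a compact interval, divided into subintervals of equal length $h$. Let $\mathcal S$ be the space of splines of order $q\ge2$ (degree $q-1$) on $\mathcal I$ with simple knots at the points of division, and let $K=\dim(\mathcal S)$. Given a positive continuous density $f$ on $\mathcal I$, let $Q_{\mathcal S}f$ maximize $\int f\log g$ among densities $g$ with $\log g\in\mathcal S$. Set

$$\delta_{\mathcal S}(f)=\inf_{s\in\mathcal S}\|\log f-s\|_\infty,\qquad \Delta_{\mathcal S}(f)=\|\log f-\log Q_{\mathcal S}f\|_\infty .$$

Stone's inequality, which he proved for equicontinuous families of log-densities on $[0,1]$, is

$$\Delta_{\mathcal S}(f)\le M\delta_{\mathcal S}(f).\tag{1}$$

For $\lambda\ge0$, let $\mathcal F_\lambda$ denote the family of positive densities on $\mathcal I$ such that

$$|\log f(y)-\log f(y')|\le\lambda|y-y'|/h,\qquad y,y'\in\mathcal I.\tag{2}$$

The ratio $\max f/\min f$ can be exponentially large in $K$ on this family.

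Let $B$ be the B-spline of order $q$ with unit knot spacing and support $[-q/2,q/2]$, and let $E(y)=\sum_k(-1)^kB(y-k)$ be the corresponding Euler spline. Set

$$\Phi(\lambda)=\int B(y)E(y)e^{\lambda y}dy,\qquad \Phi^*(\lambda)=\sum_k(-1)^kB(k)e^{\lambda k}.\tag{3}$$

Let $\lambda_q$ and $\lambda_q^*$ be the smallest positive zeros of $\Phi$ and $\Phi^*$, with $\lambda_2^*=\infty$. The first few values, rounded, are as follows.

| $q$ | 2 | 3 | 4 |
|---|---|---|---|
| $\lambda_q$ | 3.212 | 1.816 | 1.301 |
| $\lambda_q^*$ | $\infty$ | 1.763 | 1.317 |

In Section 2 we show that $\lambda_q=\pi\tan(\pi/(2q))+O(9^{-q})$ and that $\lambda_q<\lambda_q^*$ when $q$ is even. The upper bounds in the next two theorems are obtained in Sections 4 and 5, and the negative statements in Section 6.

**THEOREM 1.** *If $\lambda<\lambda_q$, there are positive constants $M$ and $\delta_0$, depending only on $q$ and $\lambda$, such that (1) holds for all $K$ and all $f\in\mathcal F_\lambda$ with $\delta_{\mathcal S}(f)\le\delta_0$. If $\lambda\ge\lambda_q$, there are no such constants. If $\lambda>\lambda_q$, there is a sequence of spaces $\mathcal S$ and densities $f\in\mathcal F_\lambda$ along which $\delta_{\mathcal S}(f)\to0$ while $\Delta_{\mathcal S}(f)$ is bounded away from zero.*

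**THEOREM 2.** *If $\lambda<\lambda_q^*$, then $\Delta_{\mathcal S}(f)$, $f\in\mathcal F_\lambda$, is bounded by a constant depending only on $q$ and $\lambda$. If $q\ge4$ is even and $\lambda\ge\lambda_q^*$, there is a sequence of spaces $\mathcal S$ and densities $f\in\mathcal F_\lambda$ along which $\delta_{\mathcal S}(f)\to0$ and $\Delta_{\mathcal S}(f)\to\infty$.*

Applying Theorem 1 when $\delta_{\mathcal S}(f)\le\delta_0$ and Theorem 2 otherwise, we get a complete answer for splines of odd degree.

**THEOREM 3.** *Let $q$ be even. Then (1) holds for all $K$ and all $f\in\mathcal F_\lambda$, with $M$ depending only on $q$ and $\lambda$, if and only if $\lambda<\lambda_q$.*

For odd $q$ the same argument gives (1) on all of $\mathcal F_\lambda$ when $\lambda<\min(\lambda_q,\lambda_q^*)$. We do not determine whether the restriction $\delta_{\mathcal S}(f)\le\delta_0$ can be dropped when $\lambda_q^*\le\lambda<\lambda_q$. Unequally spaced knots and response models are not treated.

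As an illustration, let $q$ be even, let $\lambda<\lambda_q$, and let $\log f$ have Lipschitz constant $L$. Then (1) holds for $f_a$, with one constant, over the whole range $0\le a\le\lambda/(Lh)$. As another, let $f$ be a fixed logistic or Student density, conditioned on $\mathcal I$. For every $q$, Theorem 1 shows that the relative error of $Q_{\mathcal S}f$ is $O(h^q)$ as $h\to0$, uniformly on $\mathcal I$ and however long $\mathcal I$ may be. The proofs also show that the least squares projections onto $\mathcal S$ with weights in $\mathcal F_\lambda$ are uniformly bounded in $L_\infty$ if and only if $\lambda<\lambda_q$.

The closest earlier bounds require the density or weight to be bounded away from zero. This is so for log-density approximation in Barron and Sheu (1991), for least squares splines in Huang (2003), and for general partitioning M-estimates in Cattaneo, Feng and Shigida (2024). Shadrin (2001) bounded the unweighted least squares projection for arbitrary knots. Keryan and Passenbrunner (2020) extended his theorem to continuous weights, with a constant depending on the bounds and the modulus of continuity of the weight. The exponential decay argument of de Boor (1976), which Stone uses, would handle the projections considered here for sufficiently small $\lambda$, but it does not locate the threshold. A precedent for sharp thresholds is the work of Friedland and Micchelli (1978) on local mesh ratios in spline interpolation, where total positivity shows geometric meshes to be extremal.

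Our proof of Theorem 1 shows that exponential weights are extremal, by combining an inequality for minors due to Skandera (2004) with the four functions theorem. Theorem 2 needs a different argument, since a logspline density with a very large error is close to a discrete measure. We count the atoms of that measure in the spirit of the Chebyshev–Markov–Stieltjes inequalities. For the corresponding moment theory of splines, see Micchelli and Pinkus (1977).

## 2. PRELIMINARY FACTS

By an affine change of variable, we can take $h=1$ and $\mathcal I=[q/2,K+1-q/2]$. Set $B_k(y)=B(y-k)$ for $k\in\mathbf Z$. These functions sum to 1, their knots lie in $\mathbf Z+q/2$, and the restrictions of $B_1,\dots,B_K$ to $\mathcal I$ form a basis of $\mathcal S$.

By (19) of Stone (1989), $Q_{\mathcal S}f$ satisfies

$$\int_{\mathcal I}B_k\,(Q_{\mathcal S}f-f)=0,\qquad1\le k\le K.\tag{4}$$

These equations have only one solution of the form $e^s$, $s\in\mathcal S$, because $\int(s-s')(e^s-e^{s'})>0$ for $s\ne s'$. We use (4) to define $Q_{\mathcal S}f$ when $f$ does not integrate to 1. Multiplying $f$ by a constant changes neither $\delta_{\mathcal S}(f)$ nor $\Delta_{\mathcal S}(f)$, and a Lipschitz function on $\mathcal I$ extends to $\mathbf R$ with the same constant. From now on, therefore, $\mathcal F_\lambda$ denotes the family of all positive functions on $\mathbf R$ whose logarithm has Lipschitz constant at most $\lambda$. Constants $M_1,M_2,\dots$ depend only on $q$ and $\lambda$. So does $C$, whose value may change from line to line.

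Call $B_k$ *active* on an interval if it does not vanish identically there. The $q$ B-splines that are active on a knot interval are linearly independent on it. Thus any $L_p$ norm of a spline on a knot interval, or on half of one, is equivalent to the largest absolute value of the active coefficients. In particular,

$$M_1^{-1}\sum_k\theta_k^2\rho(k)\le\int_{\mathcal I}\Big(\sum_k\theta_kB_k\Big)^2\rho\le M_1\sum_k\theta_k^2\rho(k),\qquad\rho\in\mathcal F_\lambda,\tag{5}$$

where the sums are over $1\le k\le K$. Also, there are smooth functions $\psi_1,\dots,\psi_K$ with $\int B_l\psi_k=1$ for $l=k$ and $0$ otherwise, such that $\psi_k$ is supported in a knot interval of $\mathcal I$ on which $B_k$ is active. They can be taken to be translates of $q$ fixed functions.

A matrix is *totally positive* if all its minors are nonnegative. The matrices $(B_k(y_i))$, $y_1<y_2<\cdots$, are totally positive, and a linear combination of $n$ B-splines has at most $n-1$ sign changes (see Karlin, 1968, Chapters 5 and 10). By the composition formula for determinants, the Gram matrix of the B-splines with any positive weight is totally positive. Hence the $(k,l)$th entry of its inverse is zero or has the sign $(-1)^{k+l}$. We also need the following standard consequence of total positivity.

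**LEMMA 1.** *Let $-\infty=z_0<z_1\le\cdots\le z_{n-1}<z_n=\infty$ and let $l\in\mathbf Z$. There is a function $L=\sum_{j=1}^n\theta_jB_{l+j}$, with $\max_j|\theta_j|=1$ and $(-1)^{n-j}\theta_j\le0$ for all $j$, that vanishes at $z_1,\dots,z_{n-1}$ and satisfies $(-1)^{n-i}L\ge0$ on $(z_i,z_{i+1})$ for $0\le i<n$.*

PROOF. Convolve the B-splines with a centered normal density. By the composition formula, all collocation minors of the resulting functions are strictly positive. For distinct $z_i$, take the negative of their determinant at $z_1,\dots,z_{n-1},y$. As a function of $y$ it has the required zeros and signs, and its coefficients have the required signs. Normalize the coefficients. Then pass to a convergent subsequence as the variance tends to zero and the distinct points tend to the given ones. ∎

We turn to the critical constants. The function $E$ is even, satisfies $E(y+1)=-E(y)$, and is strictly decreasing on $[0,1]$. (The last property follows by induction on the order from $E_q'(y)=-2E_{q-1}(y-\frac12)$.) For odd $n\ge1$, set

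$$r_n(\lambda)=\operatorname{Re}\,(n+i\lambda/\pi)^{-q}.$$

Since $\int B(y)e^{zy}dy=(2z^{-1}\sinh(z/2))^q$,

$$\int B(y)\cos(n\pi y)e^{\lambda y}dy=\big(2\pi^{-1}\cosh(\lambda/2)\big)^q\sin^q(n\pi/2)\,r_n(\lambda).\tag{6}$$

Poisson summation gives $E(y)=2(2/\pi)^q\sum_{n\text{ odd}}\sin^q(n\pi/2)n^{-q}\cos(n\pi y)$. It also shows that $\Phi^*(\lambda)$ is twice the sum of the integrals in (6). Thus, up to positive factors,

$$\Phi\ \text{ equals }\sum_{n\text{ odd}}n^{-q}r_n\qquad\text{and, for even }q,\qquad\Phi^*\ \text{ equals }\sum_{n\text{ odd}}r_n.\tag{7}$$

Set $\bar\lambda=\pi\tan(\pi/(q+1))$.

**LEMMA 2.** *On $[0,\bar\lambda]$, $r_n>0$ for $n\ge3$. Moreover, $\pi\tan(\pi/(2q))<\lambda_q<\bar\lambda$, and $\Phi$ is positive on $[0,\lambda_q)$ and negative on $(\lambda_q,\bar\lambda]$. If $q\ge4$ is even, then $\lambda_q<\lambda_q^*<\bar\lambda$.*

PROOF. Set $\omega_n=\arctan(\lambda/(n\pi))$. Then $r_n$ is a positive multiple of $\cos(q\omega_n)$, and $r_n'$ is a negative multiple of $\sin((q+1)\omega_n)$. Hence every $r_n$ is strictly decreasing on $[0,\bar\lambda]$. Since $\tan x\le3\tan(x/2)$ for $0\le x\le\pi/3$, we have $\omega_n\le\pi/(2q+2)$ and $r_n>0$ on this interval for $n\ge3$.

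Now $r_1$ vanishes at $\pi\tan(\pi/(2q))$, and

$$r_1(\bar\lambda)=-\cos^{q+1}(\pi/(q+1))\le-1/8.$$

Also $|r_n|\le n^{-q}$ and $3^{-4}+5^{-4}+\cdots<1/8$. Thus the first sum in (7) is positive at $\pi\tan(\pi/(2q))$ and negative at $\bar\lambda$. The second sum exceeds the first, and it too is negative at $\bar\lambda$ if $q\ge4$. ∎

At $\lambda_q$ we have $r_1=\cos^q(\omega_1)\cos(q\omega_1)=O(9^{-q})$, with $\cos^q\omega_1\ge1/8$ and $\pi/2<q\omega_1<\pi$. This yields the asymptotic formula stated in Section 1.

## 3. THE WEIGHTED INVERSE GRAM MATRIX

For a positive continuous function $\rho$, let $\mathbf G(\rho)$ be the $K\times K$ matrix with entries $\int_{\mathcal I}B_kB_l\rho$, and let $\alpha_{kl}(\rho)$ denote the entries of its inverse.

We use two known inequalities, in which $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Let $[U,V]$ denote the minor of a totally positive matrix having the increasing tuples $U$ and $V$ as its row and column indices. Then, for tuples of a common length,

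$$[U,V]\,[U',V']\le[U\vee U',V\vee V']\,[U\wedge U',V\wedge V']\tag{8}$$

(Skandera, 2004; see also Khare and Tao, 2021). Secondly, suppose that nonnegative integrable functions on a product of intervals satisfy $p_1(\mathbf x)p_2(\mathbf y)\le p_3(\mathbf x\vee\mathbf y)p_4(\mathbf x\wedge\mathbf y)$. Then $\int p_1\int p_2\le\int p_3\int p_4$. This is the four functions theorem of Ahlswede and Daykin (1978), in the form given by Karlin and Rinott (1980).

**LEMMA 3.** *If $\sigma/\rho$ is nondecreasing and $k\le l$, then*

$$\frac{|\alpha_{kl}(\rho)|}{\alpha_{ll}(\rho)}\le\frac{|\alpha_{kl}(\sigma)|}{\alpha_{ll}(\sigma)}.$$

PROOF. For $\mathbf y\in\mathcal I^{K-1}$, let $D_k(\mathbf y)=\det(B_j(y_i))_{j\ne k}$ if $y_1<\cdots<y_{K-1}$, and let $D_k(\mathbf y)=0$ otherwise. Write $\rho(\mathbf y)=\prod_i\rho(y_i)$, and similarly for $\sigma$. By Cramer's rule and the composition formula,

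$$|\alpha_{kl}(\rho)|\det\mathbf G(\rho)=\int D_k(\mathbf y)D_l(\mathbf y)\rho(\mathbf y)\,d\mathbf y.$$

The tuple that omits $k$ is coordinatewise at least as large as the one that omits $l$. Hence, by (8),

$$D_k(\mathbf x)D_l(\mathbf y)\le D_k(\mathbf x\vee\mathbf y)D_l(\mathbf x\wedge\mathbf y),$$

and the same is true with $k$ replaced by $l$. By hypothesis, $\rho(\mathbf x)\sigma(\mathbf y)\le\sigma(\mathbf x\vee\mathbf y)\rho(\mathbf x\wedge\mathbf y)$. Now apply the four functions theorem to $p_1=D_kD_l\rho$, $p_2=D_l^2\sigma$, $p_3=D_kD_l\sigma$ and $p_4=D_l^2\rho$. ∎

**LEMMA 4.** *Let $\lambda<\lambda_q$. There are constants $M_2$ and $M_3>1$ such that*

$$|\alpha_{kl}(\rho)|\le M_2M_3^{-|k-l|}/\rho(l),\qquad\rho\in\mathcal F_\lambda.$$

PROOF. By reflection, we can assume that $k\le l$. Set $\sigma(y)=e^{\lambda y}$, so that $\sigma/\rho$ is nondecreasing. Set

$$g_j=e^{-\lambda j/2}\int B(y)B(y-j)e^{\lambda y}dy,\qquad g(z)=\sum_jg_jz^j.$$

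Then $g_j=g_{-j}$, and $g_j$ is positive for $|j|<q$ and zero otherwise. The Toeplitz matrix $(g_{i-j})$ is a diagonally rescaled Gram matrix, so it is totally positive. By the theorem of Aissen, Schoenberg and Whitney (1952), this implies that all zeros of $g$ are real and negative.

The zeros depend continuously on $\lambda$, and $g(-e^{\pm\lambda/2})=\Phi(\lambda)$. Since $\Phi>0$ on $[0,\lambda_q)$, the annulus $e^{-\lambda/2}\le|z|\le e^{\lambda/2}$ contains no zero when $\lambda=0$, and none can enter it while $\lambda<\lambda_q$. Consequently there is a $\tau>\lambda/2$ such that the Laurent coefficients $w_j$ of $1/g$ on the unit circle satisfy $|w_j|\le Ce^{-\tau|j|}$.

Let $\mathbf H$ be the matrix with entries $e^{-\lambda(i+j)/2}\int_{\mathcal I}B_iB_j\sigma$. By (5), its eigenvalues lie in $[M_1^{-1},M_1]$. Let $x$ be the $l$th column of $\mathbf H^{-1}$, extended by zero to $\mathbf Z$. Then $|x_j|\le M_1$ and $x_l\ge M_1^{-1}$. Set $X=\max_{j\le2q}|x_j|$.

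For $q\le i\le K+1-q$, the $i$th row of $\mathbf H$ is that of the Toeplitz matrix. Thus the convolution $g*x$ is bounded by $C$ and vanishes except at $l$ and within distance $q$ of $1$ or $K$. For $i<q$ it is bounded by $CX$. Since $x=w*g*x$,

$$|x_j|\le C\big(Xe^{-\tau j}+e^{-\tau(l-j)}\big),\qquad1\le j\le l.\tag{9}$$

Suppose that $2q\le m\le l-q$. The first $m$ coordinates of $\mathbf Hx$ vanish, and the leading $m\times m$ submatrix of $\mathbf H$ has eigenvalues at least $M_1^{-1}$. Therefore

$$X\le C\max_{m<j<m+q}|x_j|\le C\big(Xe^{-\tau m}+e^{-\tau(l-m)}\big).$$

Fix $m$ so large that the coefficient of $X$ on the right is at most $1/2$. Then $X\le Ce^{-\tau l}$ for $l\ge m+q$, and this is trivial for smaller $l$. By (9), $|x_k|\le Ce^{-\tau(l-k)}$, so

$$\frac{|\alpha_{kl}(\sigma)|}{\alpha_{ll}(\sigma)}=e^{\lambda(l-k)/2}\,\frac{|x_k|}{x_l}\le Ce^{-(\tau-\lambda/2)(l-k)}.$$

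Since $\alpha_{ll}(\rho)\le M_1/\rho(l)$ by (5), the conclusion follows from Lemma 3. ∎

Let $P_\rho$ denote the orthogonal projection onto $\mathcal S$ with weight $\rho$. Since $\int B_l\rho\le C\rho(l)$, Lemma 4 shows that, for $\lambda<\lambda_q$,

$$\|P_\rho v\|_\infty\le M_4\|v\|_\infty,\qquad\rho\in\mathcal F_\lambda.\tag{10}$$

## 4. DENSITIES CLOSE TO THE MODEL

Here we prove the first assertion of Theorem 1, in a slightly stronger form. Let $\lambda<\lambda_q$. Suppose only that $f$ is continuous and that $\|f/\rho-1\|_\infty\le1/(2M_4)$ for some $\rho\in\mathcal F_\lambda$. If $u=P_fv$, then

$$u=P_\rho v+P_\rho\big((1-f/\rho)(u-v)\big).$$

It follows from (10) that $\|P_fv\|_\infty\le M_5\|v\|_\infty$, where $M_5=2M_4+1$.

Set $M=2M_5+1$ and $\delta_0=M^{-2}$, and suppose that $\delta=\delta_{\mathcal S}(f)\le\delta_0$. Choose $\bar s\in\mathcal S$ such that $d=\bar s-\log f$ has norm $\delta$. Consider the map

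$$T(u)=-P_f\big(d+[e^{d+u}-1-(d+u)]\big)=u-P_f(e^{d+u}-1),\qquad u\in\mathcal S.$$

If $\|u\|_\infty\le2M_5\delta$, then $\|d+u\|_\infty\le M\delta\le1$. The term in square brackets is then at most $M^2\delta^2\le\delta$ in absolute value, so $\|T(u)\|_\infty\le2M_5\delta$. By Brouwer's theorem, $T$ has a fixed point $u$ in this ball. At that point $\int_{\mathcal I}B_k(e^{\bar s+u}-f)=0$ for all $k$. Thus $\log Q_{\mathcal S}f=\bar s+u$ by (4), and (1) holds.

The stronger form also covers the estimate itself. Let $Y_1,\dots,Y_n$ be a sample from a density $f\in\mathcal F_\lambda$ on $\mathcal I$. Set $m_k=\int_{\mathcal I}B_kf$, $\hat m_k=n^{-1}\sum_iB_k(Y_i)$ and $\epsilon_n=\max_k|\hat m_k/m_k-1|$. The function $\tilde f=f+\sum_k(\hat m_k-m_k)\psi_k$ has moments $\hat m_k$, and $\|\tilde f/f-1\|_\infty\le C\epsilon_n$. Hence, when $\delta_{\mathcal S}(f)+\epsilon_n$ is below a constant depending only on $q$ and $\lambda$, the maximum-likelihood estimate $\hat f$ exists, equals $Q_{\mathcal S}\tilde f$, and satisfies

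$$\|\log\hat f-\log f\|_\infty\le C\big(\delta_{\mathcal S}(f)+\epsilon_n\big).$$

## 5. DENSITIES FAR FROM THE MODEL

We now prove the first assertion of Theorem 2. Write $\lambda^*=\lambda_q^*$, and let $\lambda<\lambda^*$.

Suppose first that $q\ge3$. The zeros of $\sum_jB(j)z^j$ are simple, negative and different from $-1$, and they occur in reciprocal pairs (Schoenberg, 1969). Thus

$$\sum_j(-1)^jB(j)z^j=\kappa\,\Pi(z)\Pi(1/z),\qquad\Pi(z)=\prod_i(1-z/\zeta_i),\tag{11}$$

where $\kappa>0$ and $e^{\lambda^*}=\zeta_1<\zeta_2<\cdots$. The Taylor coefficients $p_j$ of $1/\Pi$ satisfy $0\le p_j\le Ce^{-\lambda^*j}$.

Since $\Phi^*(\lambda^*)=0$, the sums of $B(j)e^{\lambda^*j}$ over even $j$ and over odd $j$ are equal. Hence there is a $\beta>0$ such that

$$\int L(y)e^{\lambda^*y}dy=\beta\sum_jL(2j)e^{2j\lambda^*}\tag{12}$$

for $L=B_k$, $k\in\mathbf Z$. By the local equivalence of norms, (12) extends to every $L=\sum_k\theta_kB_k$ for which the integral converges absolutely.

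**LEMMA 5.** *Let $q\ge3$. There is a positive integer $n_0$, depending only on $q$ and $\lambda$, with the following property. For $m\ge1$, let $L_m=\sum_{k\le2m}\theta_{mk}B_k$, where $-1\le(-1)^k\theta_{mk}\le0$. Suppose that $L_m\ge0$ on $[-n_0,0]$, that $L_m\le0$ on $[0,\infty)$, and that $L_m(2j)=0$ for $0\le j\le m$. Then*

$$|\theta_{mk}|\le Ce^{-\lambda^*k},\qquad k\ge0.\tag{13}$$

*If the coefficients converge along a subsequence to those of $L$, and if $f\in\mathcal F_\lambda$, then $\int_{-n_0}^\infty Lf>0$ unless $L=0$ on $[-n_0,\infty)$.*

PROOF. Set $A(z)=\sum_{k\ge-q}|\theta_{mk}|z^k$. By (11), the coefficient of $z^k$ in $\kappa\Pi(z)\Pi(1/z)A(z)$ equals $-(-1)^kL_m(k)$ for $k\ge0$. It is therefore nonpositive for $0\le k\le2m$. At most $2q$ negative powers occur, with exponents at least $-2q$ and coefficients bounded by 1.

Multiply by the series for $1/\Pi(z)$. We find that the coefficients $d_k$ of $\Pi(1/z)A(z)$ satisfy $d_k\le Ce^{-\lambda^*k}$ for $0\le k\le2m$. Also $d_k=0$ for $k>2m$. Since $|\theta_{mk}|=\sum_{j\ge0}p_jd_{k+j}$ for $k\ge0$, (13) follows.

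Next apply (12) to $L_m$. On the right, the terms with $j<0$ have a bounded sum and those with $0\le j\le m$ vanish. At most $q$ further terms are nonzero, and they are bounded by (13). Since $L_m\le0$ on $[0,\infty)$, we conclude that $\int|L_m|e^{\lambda^*y}dy\le C$. By Fatou's lemma, the same is true of $L$.

Delete from $L$ the terms that are not active on $[-n_0,\infty)$, and set $I=\int_{-n_0}^{1-n_0}L$. Then $|L|\le CI$ on $(-\infty,-n_0]$. Since $L(2j)\ge0$ for $2j\ge-n_0$, (12) gives

$$\int_{-n_0}^\infty L(y)e^{\lambda^*y}dy\ge-M_6e^{-\lambda^*n_0}I,$$

where $M_6$ does not depend on $n_0$.

We can assume that $f(0)=1$. Then $f(y)-e^{\lambda^*y}$ is positive for $y<0$ and negative for $y>0$. On $[-n_0,1-n_0]$ it is at least $e^{-\lambda n_0}-e^{-\lambda^*(n_0-1)}$. Choose $n_0$ so that this number exceeds $2M_6e^{-\lambda^*n_0}$. Then

$$\int_{-n_0}^\infty Lf\ge\frac12\int_{-n_0}^\infty|L(y)|\,\big|f(y)-e^{\lambda^*y}\big|\,dy,$$

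which proves the last assertion. ∎

Let $J$ be a closed interval, possibly unbounded, that is a union of knot intervals, and let $f\in\mathcal F_\lambda$. Call a nonnegative measure $\mu$ on $J$ *exact* if $\int B_k\,d\mu=\int_JB_kf$ for all $k$.

**LEMMA 6.** *Let $q\ge3$ and let $\mu$ be exact. If $y_1$ and $y_2=y_1+2n$ are integers in $J$, where $n\ge n_0$ is an integer, then the support of $\mu$ has at least $n$ points in $(y_1,y_2)$.*

PROOF. By adding to $\mu$ the measure with density $f$ outside $J$, we can assume that $J=\mathbf R$. If the conclusion fails, choose $n-1$ points of $(y_1,y_2)$ that include all the support points there. Apply Lemma 1 to $B_k$, $y_1-2m\le k\le y_2+2m$, with the following zeros: the chosen points, twice each; $y_1$ and $y_2$, once each; and $y_1-2j$ and $y_2+2j$ for $1\le j\le m$, twice each.

The resulting function $L_m$ is nonnegative on $[y_1,y_2]$ and nonpositive elsewhere. Lemma 5 applies at $y_2$ after translation, and at $y_1$ after reflection. By (13), the coefficient of absolute value 1 has a bounded index. Hence a subsequence converges to a nonzero $L=\sum_k\theta_kB_k$ with $\sum_k|\theta_k|f(k)<\infty$.

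Now $L\le0$ on the support of $\mu$, so $\int Lf=\int L\,d\mu\le0$. But splitting the integral at $y_1+n_0$ and $y_2-n_0$ and using Lemma 5 gives $\int Lf>0$. ∎

**LEMMA 7.** *Let $q\ge2$ and let $\mu$ be exact. If a spline $V=\sum_k\theta_kB_k$ is bounded and nonnegative on $J$ and vanishes on the support of $\mu$, then $V=0$ on $J$.*

PROOF. Only the B-splines active on $J$ matter, and their coefficients are bounded. If $q=2$, these coefficients are values of $V$ and hence nonnegative. Each active $B_k$ is positive at some point of the support of $\mu$, so $\theta_k=0$.

Let $q\ge3$ and suppose that $V\ne0$. We obtain a contradiction in four steps.

*Step 1: reduction.* Let $J'\subset J$ be a maximal union of consecutive knot intervals on none of which $V$ vanishes identically. A B-spline that is active on both $J'$ and $J\setminus J'$ is active on a knot interval where $V=0$, so its coefficient is zero. Thus $V1_{J'}$ is a spline on $J$. If $J'$ were bounded, exactness would give $\int_{J'}Vf=0$, which is impossible. By symmetry, we can assume that $J'=\mathbf R$ or $J'=[b,\infty)$.

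In the second case, let $k_0$ be the least $k$ such that $B_k$ is active on $J'$ and vanishes on $J\setminus J'$. We replace $V$ by $\sum_{k\ge k_0}\theta_kB_k$, which agrees with it on $J'$. Set $\iota=1$ if $b$ is the left endpoint of $J$ and $V(b)=0$, and set $\iota=0$ otherwise.

In both cases, let $Z$ be the set of zeros of $V$ in the interior of $J'$. It is locally finite. Let $\nu(y_1,y_2)$ be the number of its points in $(y_1,y_2)$.

*Step 2: the distant zeros.* For $[y_1,y_2]\subset J'$ and small $\epsilon>0$, the spline $V-\epsilon$ has at least $2\nu(y_1,y_2)$ sign changes in $(y_1,y_2)$. Hence $2\nu(y_1,y_2)\le y_2-y_1+q$.

Fix an integer $y_0\in J'$. For integers $y\ge y_0$, set $N(y)=2\,\#(Z\cap(y_0,y])-y$. This is bounded above, so on each parity class it attains its maximum at some $y'$. For $y\ge y'+2n_0$ in that class, Lemma 6 gives

$$N(y)\ge2\nu(y_0,y)-y\ge N(y')\ge N(y).$$

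Thus no large integer $y$ belongs to $Z$, and $(y,y+2)$ contains exactly one point of $Z$. Far to the right, therefore, the intervals $[y,y+1]$ alternately contain one point of $Z$ and none.

These points stay away from the integers. Otherwise there are integers $t_i\to\infty$ such that $(t_i,t_i+1)$ contains a zero whose distance from an endpoint tends to 0. Translate $f$, $\mu$ and $Z$ by $-t_i$, divide $f$ and $\mu$ by $f(t_i)$, and pass to a subsequence. In the limit we obtain a function in $\mathcal F_\lambda$ and a measure on $\mathbf R$ that is exact for it. This measure is supported by points $x_j\in[2j,2j+1]$, $j\in\mathbf Z$, with $x_0=0$ or $x_0=1$. Then $(0,2n_0)$ or $(1-2n_0,1)$ contains fewer than $n_0$ of these points, contrary to Lemma 6.

The same conclusions hold on the left if $J'=\mathbf R$. So there is a $\xi\in(0,1/2)$ such that all but finitely many points of $Z$ are at distance at least $\xi$ from $\mathbf Z$.

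*Step 3: an upper bound on the number of zeros.* We claim that, for all sufficiently large integers $y_2$ and $-y_1$,

$$\iota+2\nu(b,y_2)\le y_2-k_0\qquad\text{if }J'=[b,\infty),\tag{14}$$

$$2\nu(y_1,y_2)\le y_2-y_1\qquad\text{if }J'=\mathbf R.\tag{15}$$

Fix the parities of $y_1$ and $y_2$, and choose $\gamma$ with $E(\xi)<\gamma<E(0)$. For $\eta>0$, let $W_0$ be the spline with coefficients $e^{\eta|k|}(\gamma-(-1)^{k-y_2})$. In the first case we take $k\ge k_0$. In the second we take all $k$, using $y_1$ in place of $y_2$ for $k<0$. Far to the right,

$$W_0(y)=e^{\eta y}\big[\gamma-E(y-y_2)+O(\eta)\big],$$

uniformly in $y$. Fix $\eta$ small. Then $W_0$ is positive at the distant points of $Z$, and negative at the distant integers congruent to $y_2$ modulo 2, which separate these points. The same holds on the left, with $y_1$, if $J'=\mathbf R$. By increasing finitely many coefficients, we can make $W_0$ positive on all of $Z$, and also at $b$ if $\iota=1$.

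For small $\epsilon>0$, the spline $W=\epsilon W_0-V$ is positive at these points. It is also negative somewhere in each of the intervals into which $Z$ divides the interior of $J'$. In the distant intervals it is negative at the integers just mentioned, and in the finitely many others it suffices to use a point where $V>0$.

Now take $y_2$ large, and replace the coefficients of $W$ with $k>y_2$ by the mirror images of those with $k<y_2$. The new spline is symmetric about $y_2$. On $(-\infty,y_2]$ it differs from $W$ only within distance $q/2$ of $y_2$. There it equals

$$\epsilon e^{\eta y_2}\big[\gamma-E(y-y_2)+O(\eta)\big]+O(1),$$

because the coefficients of $V$ are bounded. So all the signs described above persist on $(-\infty,y_2]$, including the negative sign at $y_2$.

In the first case, the new spline has $2(y_2-k_0)+1$ coefficients and at least $2(\iota+2\nu(b,y_2))$ sign changes. This proves (14). In the second case, reflect repeatedly in both $y_1$ and $y_2$. The result has period $2(y_2-y_1)$ and at least $4\nu(y_1,y_2)$ sign changes per period. Counting sign changes over a large number of periods proves (15).

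*Step 4: the contradiction.* Suppose that $J'=\mathbf R$. By Step 2, we can choose large $y_2$ and $-y_1$ such that $[y_2,y_2+1]$ contains no point of $Z$ and $y_2+1-y_1$ is even. By Lemma 6, $2\nu(y_1,y_2)\ge y_2+1-y_1$, which contradicts (15).

Suppose that $J'=[b,\infty)$. Choose a large $y_2\ge b+n_0$ such that $y_2-k_0-1-\iota$ is even, say $2n$. By (14), there are $n$ points of $(b,y_2)$ that include all points of $Z$ there. Apply Lemma 1 to $B_k$, $k_0\le k\le y_2+2m$, with the following zeros: $b$ once, if $\iota=1$; the $n$ points, twice each; $y_2$ once; and $y_2+2j$ for $1\le j\le m$, twice each.

As in the proof of Lemma 6, we obtain a nonzero limit $L$. It vanishes on $J\setminus J'$, it is nonnegative on $[b,y_2]$, and it is nonpositive on the support of $\mu$. Exactness gives $\int_JLf\le0$, while Lemma 5 gives $\int_JLf>0$. ∎

Suppose now that the first assertion of Theorem 2 is false. Then there are spaces $\mathcal S_n$ on intervals $\mathcal I_n$, and functions $f_n\in\mathcal F_\lambda$, whose errors tend to infinity. Set $\bar s_n=\sum_k\log f_n(k)\,B_k$, so that $|\bar s_n-\log f_n|\le q\lambda/2$. Write

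$$Q_{\mathcal S_n}f_n=\exp(\bar s_n-A_nV_n),$$

where $A_n>0$ and the largest absolute value of the coefficients of $V_n\in\mathcal S_n$ is 1. Then $A_n\to\infty$. After an integer translation and a rescaling of $f_n$, we can assume that this largest value occurs at $k=0$ and that $f_n(0)=1$.

By (4), the measures on $\mathcal I_n$ with densities $Q_{\mathcal S_n}f_n$ are uniformly bounded on compact sets. Passing to a subsequence, we can assume that:

- each endpoint of $\mathcal I_n$ is constant or tends to infinity, which defines a limiting interval $J$;
- $f_n$ converges locally uniformly to some $f\in\mathcal F_\lambda$;
- $V_n$ converges locally uniformly to a bounded nonzero spline $V$ on $J$;
- the measures converge vaguely to a measure $\mu$ on $J$.

By (4), $\mu$ is exact. If $V$ were negative at a point of $J$, the masses near that point would tend to infinity; hence $V\ge0$. On $\{V>0\}$ the densities tend to zero locally uniformly, so $V$ vanishes on the support of $\mu$. This contradicts Lemma 7.

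## 6. STEEP DENSITIES

It remains to prove the negative statements. For $a\ge0$, set

$$\Psi(a,\lambda)=\int B(y)\sinh(aE(y))e^{\lambda y}dy.$$

Then $\Psi(a,\lambda)=a\Phi(\lambda)+O(a^3)$ as $a\to0$, uniformly for $0\le\lambda\le\bar\lambda$.

**LEMMA 8.** *There is a constant $M_7$, depending only on $q$, with the following property. Let $0\le\lambda\le\bar\lambda$, $A>0$ and $0<\epsilon\le M_7^{-1}$, and suppose that $\Psi(a,\lambda)<\epsilon$ for $0\le a\le A$. Then, for all sufficiently large $K$, there is an $f\in\mathcal F_{\lambda+M_7\epsilon}$ such that*

$$\delta_{\mathcal S}(f)\le M_7\epsilon\qquad\text{and}\qquad\Delta_{\mathcal S}(f)\ge M_7^{-1}A-M_7\epsilon.$$

PROOF. Set $\sigma(y)=e^{\lambda y}$ and

$$\varphi(y)=\sum_k(-1)^ke^{\lambda(k-y)}\psi_k(y),\qquad f=\sigma(1+\epsilon\varphi).$$

The functions $\varphi$ and $\varphi'$ are bounded by a constant depending only on $q$. For suitable $M_7$, therefore, $f\in\mathcal F_{\lambda+M_7\epsilon}$ and $\|\log f-\log\sigma\|_\infty\le M_7\epsilon$. Since $\log\sigma\in\mathcal S$, this gives the bound on $\delta_{\mathcal S}(f)$.

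For $v=\sum_kv_kB_k\in\mathcal S$, set

$$R_k(v)=(-1)^ke^{-\lambda k}\int_{\mathcal I}B_k(e^v-1)\sigma.$$

By (4), the spline $u=\log Q_{\mathcal S}f-\log\sigma=\sum_ku_kB_k$ satisfies $R_k(u)=\epsilon$ for all $k$. We can write $\sigma(e^u-e^v)=\rho\,(u-v)$ with $\rho$ positive and continuous. The sign pattern of $\mathbf G(\rho)^{-1}$ then shows that

$$R_k(v)\le\epsilon\ \text{ for all }k\qquad\text{implies}\qquad(-1)^k(u_k-v_k)\ge0\ \text{ for all }k.\tag{16}$$

Define $c(a)\le0$ by $e^{c(a)}\int B\cosh(aE)\sigma=\int B\sigma$. For $q\le k\le K+1-q$,

$$R_k(c(a)+aE)=e^{c(a)}\Psi(a,\lambda),$$

and the maximum of the right side over $0\le a\le A$ is less than $\epsilon$.

Let $\eta>0$. For large $K$ we can choose $a_1,\dots,a_K\in[0,A]$ such that $|a_{k+1}-a_k|\le\eta$, the first and last $2q$ terms are zero, and $a_l=a_{l+1}=A$ for some $l$. Set $v_k=c(a_k)+(-1)^ka_k$. Then $R_k(v)=0$ for $k<q$ and for $k>K+1-q$. By uniform continuity, $R_k(v)\le\epsilon$ for the other $k$ if $\eta$ is small enough, where the choice of $\eta$ does not depend on $K$.

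Adding the conclusions of (16) for $k=l$ and $k=l+1$, we get $|u_l-u_{l+1}|\ge2A$. Hence $\|u\|_\infty\ge M_7^{-1}A$ for suitable $M_7$, which gives the bound on $\Delta_{\mathcal S}(f)$. ∎

To finish the proof of Theorem 1, let $A$ be small. Then $\Psi(a,\lambda_q-A)=O(A^2)$ for $0\le a\le A$. Apply Lemma 8 with slope $\lambda_q-A$ and $\epsilon=A^{3/2}$. We obtain $f\in\mathcal F_{\lambda_q}$ with

$$\delta_{\mathcal S}(f)\le M_7A^{3/2}\qquad\text{and}\qquad\Delta_{\mathcal S}(f)\ge A/(2M_7).$$

Letting $A\to0$, we see that no constants $M$ and $\delta_0$ work on $\mathcal F_{\lambda_q}$ or on any larger family. By the argument of Section 4, (10) must also fail for $\lambda\ge\lambda_q$.

Next let $\lambda>\lambda_q$, and choose $\lambda'$ strictly between $\lambda_q$ and $\min(\lambda,\bar\lambda)$. By Lemma 2, $\Phi(\lambda')<0$, so there is an $A>0$ such that $\Psi(a,\lambda')\le0$ for $0\le a\le A$. Apply Lemma 8 with slope $\lambda'$ and this fixed $A$, and let $\epsilon\to0$. This proves the last assertion of Theorem 1.

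Finally, let $q\ge4$ be even and let $a>0$. Write $\sinh(aE(y))=\sum_{n\text{ odd}}b_n\cos(n\pi y)$. Integration by parts gives

$$b_n=-\frac2{n\pi}\int_0^1\big(\sinh(aE(y))\big)'\sin(n\pi y)\,dy.$$

Now $E$ is strictly decreasing on $[0,1]$, and $|\sin(n\pi y)|<n\sin(\pi y)$ for $0<y<1$ and $n\ge3$. Hence $|b_n|<b_1$ for $n\ge3$. By (6), $\Psi(a,\lambda_q^*)$ is a positive multiple of $\sum_nb_nr_n(\lambda_q^*)$. By Lemma 2 and (7),

$$\sum_{n\text{ odd}}b_nr_n(\lambda_q^*)<b_1\sum_{n\text{ odd}}r_n(\lambda_q^*)=0.$$

Also $\Phi(\lambda_q^*)<0$ by Lemma 2. Thus $\Psi(a,\lambda)/a$, extended by continuity to $a=0$, is negative at $\lambda=\lambda_q^*$ for every $a\ge0$.

Given any $A>0$, there is therefore a $\lambda'<\lambda_q^*$ such that $\Psi(a,\lambda')\le0$ for $0\le a\le A$. Apply Lemma 8 with slope $\lambda'$ and with $\epsilon\le1/A$ so small that $\lambda'+M_7\epsilon\le\lambda_q^*$. Letting $A\to\infty$, we obtain members of $\mathcal F_{\lambda_q^*}$ with $\delta_{\mathcal S}(f)\to0$ and $\Delta_{\mathcal S}(f)\to\infty$. This completes the proof of Theorem 2, and with it that of Theorem 3.
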